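\documentclass[11pt]{iopart}

\usepackage{iopams}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle{#1}\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title[Load response and departure statistics of finite birth-death queues]
{\large Load response and departure statistics of finite birth-death queues:
extremal models and bounds on BRAVO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance-to-mean ratio $F$ of the departures from a large $M/M/1/K$ queue drops to about $2/3$ at the
critical load. This is the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs). We ask how weak
the effect can be when the rates depend on the queue length. We call a finite birth-death queue balanced if
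the logarithmic response $\eps$ of its flow to the load equals $1/2$. For regular queues, a class that contains
the $M/M/m/K$ queues and the single-server queues with arbitrary discouragement, we determine all attainable
pairs $(\eps,F)$ for every capacity $K$. The $M/M/1/K$ queue is the only maximizer of $F$ at given $\eps$, and at
balance $1/2\leq F\leq(2K+1)/(3K+3)$. If we assume only that arrival rates are nonincreasing and service rates
nondecreasing, then the large-$K$ bound holds up to a multiple of the largest steady-state probability, and
$F\leq 9/10$ at some load, whatever the capacity. Without monotonicity $F$ can exceed one at every load.
\end{abstract}

\section{Introduction}

A queue with a finite waiting space is a simple example of a system driven through its boundaries, and the
stream of departing customers is its current. The noise of this current is measured by the Fano factor $F$,
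the long-time ratio of the variance to the mean of the number of departures. A stable $M/M/1$ queue has
$F=1$~\cite{Burke}. Nazarathy and Weiss~\cite{NW} discovered that for the $M/M/1/K$ queue $F$ falls to
$(2K+1)/(3K+3)$ when the arrival and service rates agree. This BRAVO effect has since been studied in other
models~\cite{Naz,AMNW,DLN,DNW}. In particular, Daley, van Leeuwaarden and Nazarathy~\cite{DLN} obtained values
between $0.6$ and $2/3$ in a many-server limit at unit utilization. Bruderer~\cite{Bru} interpreted the dip as
the signature of a non-equilibrium phase transition, and showed by numerical examples that it survives when
arrivals are discouraged or servers are added.

These results concern particular rates. For general birth-death queues there is an exact formula for
$F$~\cite{NW,DNW}. It is known to give $F<1$ if arrival rates are nonincreasing and service rates
nondecreasing~\cite{NW}, and a lower bound close to $1/2$ if the arrival rate is constant and losses are
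rare~\cite{DLN}. The inequality $F<1$ holds at all loads and says nothing about the depth of a dip. In statistical
mechanics, fluctuation-response inequalities bound the noise from below~\cite{DS,APE}, while the general upper
bound of Ref.~\cite{BGGG} requires a spectral gap.

The robustness observed in Ref.~\cite{Bru} leads to a question that seems not to have been considered: can
discouragement or additional servers ever weaken the BRAVO effect? Different queues have their dips at different
loads, so we compare them at equal response $\eps$ of the flow to the load. For the class of regular queues
defined below, which contains each of the two modifications, the answer is no. At every capacity and every
response the $M/M/1/K$ queue is strictly the noisiest regular queue (Theorem~\ref{main}). The constant $2/3$ is
therefore the sharp upper bound for all regular queues at balance.

We then drop regularity and keep only the monotonicity of the rates. The bound persists up to a correction that
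vanishes when the steady-state distribution spreads out (Theorem~\ref{broad}), and every such queue has a dip of
depth at least $1/10$ (Theorem~\ref{dip}). We do not claim that this last constant is optimal.

\section{Characterizing the departures of birth-death queues}\label{general}

The number of customers $N(t)\in\{0,\ldots,K\}$ jumps from $j$ to $j+1$ at rate $\lambda_j$ and to $j-1$ at rate
$\mu_j$. Here $\lambda_K=\mu_0=0$ and all other rates are positive. The load $\rho>0$ multiplies the arrival rates,
$\lambda_j=\rho\hat\lambda_j$, with $\hat\lambda_j$ and $\mu_j$ fixed. We write $p_j$ for the steady-state
probabilities and $\pmax$ for the largest of them. Every downward jump is a departure. The mean and the variance of
the number $D(\tau)$ of departures up to time $\tau$ grow as $c_1\tau$ and $c_2\tau$, and we set
\begin{equation}
F=\frac{c_2}{c_1}\,,\qquad \eps=\frac{\rmd\log c_1}{\rmd\log\rho}\,.
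\end{equation}

\subsection{Balanced, monotone and regular queues}

Multiplying all rates by a constant multiplies $c_1$ by that constant. The logarithmic response of the flow to the
speed of service is thus $1-\eps$. We call a load \emph{balanced} if $\eps=1/2$, that is, if the flow is equally
sensitive to arrivals and to service. For the $M/M/1/K$ queue this means $\lambda=\mu$.

A queue is \emph{monotone} if $\lambda_j$ is nonincreasing and $\mu_j$ is nondecreasing. A monotone queue is
\emph{regular} if
\begin{equation}\fl\label{regular}
(\lambda_i-\lambda_{i+1})(\mu_{j+1}-\mu_j)\leq(\lambda_j-\lambda_{j+1})(\mu_{i+1}-\mu_i)\,,\qquad 0\leq i<j\leq K-1\,.
\end{equation}
In words, as the queue grows its feedback shifts from faster service to fewer arrivals. The condition does not depend
on the load. A monotone queue is regular in each of the following cases:
\begin{itemize}
\item $\lambda_0=\ldots=\lambda_{K-1}$, as for the $M/M/m/K$ queue;
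\item $\mu_1=\ldots=\mu_K$, as for the discouraged arrivals $\lambda_j=\lambda\rme^{-\theta j/K}$, $\theta>0$, of Ref.~\cite{Bru};
\item $\lambda_j$ and $\mu_j$ are both concave on $\{0,\ldots,K\}$, as for a finite population served by $m$ servers.
\end{itemize}

\subsection{Response and fluctuations as moments}

An admitted customer finds $j$ others with probability
\begin{equation}
q_j=\frac{p_j\lambda_j}{c_1}=\frac{p_{j+1}\mu_{j+1}}{c_1}\,,\qquad j=0,\ldots,K-1\,.
\end{equation}
We put $q_j=0$ for other $j$ and denote averages over $q$ by $\av{\cdot}$. Let $P_j=\sum_{i\leq j}p_i$ and
$Q_j=\sum_{i\leq j}q_i$, and define
\begin{equation}\fl\label{fg}
f_j=P_j-Q_{j-1}=\sum_{i\leq j}p_i\Big(1-\frac{\mu_i}{c_1}\Big)\,,\qquad
g_j=Q_j-P_j=\sum_{i\leq j}p_i\Big(\frac{\lambda_i}{c_1}-1\Big)\,.
\end{equation}
Both vanish for $j=-1$ and $j=K$, and
\begin{equation}\label{split}
q_j=f_j+g_j\,,\qquad p_j=g_{j-1}+f_j\,.
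\end{equation}
For $0\leq j\leq K-1$ we call $[Q_{j-1},Q_j]$ the $j$th \emph{cell} and put $u_j=f_j/q_j$. The step function on $[0,1]$
with value $u_j$ on the $j$th cell is denoted by $u(x)$.

\begin{lemma}\label{moments}
For every birth-death queue,
\begin{eqnarray}
\eps=\av{u}\,,\qquad
\frac{\rmd\eps}{\rmd\log\rho}=2\,{\rm Cov}(j,u_j)-\eps(1-\eps)\,,\label{resp}\\
F=\av{u^2+(1-u)^2}=\eps^2+(1-\eps)^2+2\,{\rm Var}\,u\,,\label{fano}
\end{eqnarray}
where the variance and covariance refer to $q$. Moreover $\eps\to1$ as $\rho\to0$ and $\eps\to0$ as $\rho\to\infty$.
\end{lemma}

The first expression for $F$ is the formula of Ref.~\cite{NW} in different notation, cf.\ Eq.~(1.5) of Ref.~\cite{DLN}.
Related identities for general Markov networks are given in Ref.~\cite{APE}. We include a short derivation.\medskip

\pf Both $p_j$ and $q_j$ are proportional to $\rho^j$ times a weight independent of $\rho$, and $c_1$ is $\rho$ times
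the ratio of the two normalizing sums. Hence $\eps=1+\av{j}-{\rm E}N$, which gives the two limits, and
$\rmd\eps/\rmd\log\rho={\rm Var}\,j-{\rm Var}\,N$, where $N$ has distribution $p$. By Eq.~\eref{split},
${\rm E}N=\av{j+1-u_j}$ and ${\rm E}N^2=\av{(j+1)^2-(2j+1)u_j}$. Substitution gives Eq.~\eref{resp}.

The process $D(\tau)+\sum_{i<N(\tau)}u_i$ jumps by $u_j$ in a transition $j\to j+1$ and by $1-u_j$ in the reverse
transition. Each of these has steady-state frequency $c_1q_j$. The drift in state $j$ is
$\lambda_ju_j+\mu_j(1-u_{j-1})=c_1(f_j+g_{j-1})/p_j=c_1$. After subtracting $c_1\tau$ we therefore have a martingale
with variance rate $c_1\av{u^2+(1-u)^2}$. It differs from $D(\tau)-c_1\tau$ by a bounded quantity, and
Eq.~\eref{fano} follows.\eop

The martingale also shows that $u_j$ is the expected number of additional departures caused by adding one customer
to a queue of length $j$. Our problem is to bound the variance of $u$ when its mean is given.

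\subsection{Concavity}

Let $f(x)$ and $g(x)$ be the piecewise linear functions on $[0,1]$ with values $f_j$ and $g_j$ at the nodes $P_j$,
$-1\leq j\leq K$.

\begin{lemma}\label{concave}
For a monotone queue $f$ and $g$ are concave and positive on $(0,1)$, with $f'\leq1$ and $g'\geq-1$. In particular
$0<u_j<1$, and for $0\leq j\leq K-1$
\begin{equation}\fl\label{ab}
\alpha_j=\frac{f_j}{1-P_j}\ \mbox{ is nondecreasing,}\qquad \beta_j=\frac{g_j}{P_j}\ \mbox{ is nonincreasing.}
\end{equation}
For a regular queue, in addition, $u_j$ is nonincreasing in $j$ and $\eps$ is strictly decreasing in $\rho$.
\end{lemma}

\pf By Eq.~\eref{fg} the slopes of $f$ and $g$ on $[P_{i-1},P_i]$ are $1-\mu_i/c_1$ and $\lambda_i/c_1-1$. Both are
nonincreasing in $i$. The two functions vanish at $0$ and $1$, and $f'(0)=1$, $g'(1)=-1$. This proves the first part.

For $0<t<1$ put $e_i=t\lambda_i+(1-t)\mu_i$. Then
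\begin{equation}\label{level}
q_j(u_j-t)=(1-t)f_j-tg_j=\sum_{i\leq j}p_i\Big(1-\frac{e_i}{c_1}\Big)\,.
\end{equation}
If $e_{i+1}<e_i$ and $e_{j+1}>e_j$ for some $i<j$, then
$t(\lambda_i-\lambda_{i+1})>(1-t)(\mu_{i+1}-\mu_i)$ and $(1-t)(\mu_{j+1}-\mu_j)>t(\lambda_j-\lambda_{j+1})$.
The product of these inequalities contradicts Eq.~\eref{regular}. So $e_i$ is unimodal, and the set where $e_i>c_1$ is
an interval. The partial sums in Eq.~\eref{level} thus rise from zero, fall, and rise back to zero, where some of these
phases may be absent. A negative value is never followed by a positive one. Hence $u_i<t<u_j$ is impossible for $i<j$,
and $u$ is nonincreasing. The covariance in Eq.~\eref{resp} is then nonpositive, which proves the last claim.\eop

\section{Extremal property of $M/M/1/K$ queues}

By Lemmas~\ref{moments} and~\ref{concave}, a regular queue has each response $\eps\in(0,1)$ at exactly one load. Let
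$\Phi_K(\eps)$ be the Fano factor of the $M/M/1/K$ queue with response $\eps$. In terms of its utilization
$r=\lambda/\mu\neq1$, the known cumulants~\cite{NW,Bru} give
\begin{equation}\fl\label{PhiK}
\eps=\frac{K}{r^K-1}-\frac{K+1}{r^{K+1}-1}\,,\qquad \Phi_K(\eps)=(1-2\eps)\,\frac{r^{K+1}+1}{r^{K+1}-1}\,.
\end{equation}
The second formula is also recovered in Section~\ref{coarse}.

\begin{theorem}\label{main}
Every regular queue of capacity $K$ satisfies, at every load,
\begin{equation}\label{region}
\eps^2+(1-\eps)^2\leq F\leq\Phi_K(\eps)\,.
\end{equation}
The upper bound is attained only by the $M/M/1/K$ queue. The lower bound is attained if and only if
$\lambda_j/\lambda_0+\mu_j/\mu_K=1$ for all $j$. Every pair $(\eps,F)$ with $0<\eps<1$ that satisfies
Eq.~\eref{region} occurs for a regular queue of capacity $K$. In particular, a regular queue has exactly one balanced
load, and at that load
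\begin{equation}\label{bravo}
\frac12\leq F\leq\frac{2K+1}{3(K+1)}<\frac23\,.
\end{equation}
\end{theorem}

The lower bound is immediate from Eq.~\eref{fano}; it is also an instance of the fluctuation-response inequality of
Dechant and Sasa~\cite{DS}. Equality means that $u$ is constant. The sequence $e_i$ in Eq.~\eref{level} has
steady-state mean $c_1$, so this happens exactly when $t\lambda_j+(1-t)\mu_j$ is independent of $j$ for some
$t\in(0,1)$. That is the stated condition.

To fill the region, take $\hat\lambda_j=1-t+t(K-j)$ for $j<K$ and $\mu_j=1-t+tj$ for $j>0$, with $0\leq t\leq1$.
These queues have concave rates and are regular. The load with a given response depends continuously on $t$, because
the derivative in Eq.~\eref{resp} is negative. The Fano factor then moves continuously from the upper bound at $t=0$
to the lower bound at $t=1$.

The rest of this section proves the upper bound and its case of equality. We assume $K\geq2$, since every queue of
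capacity one is an $M/M/1/1$ queue.

\subsection{The reference queue}

We compare the given queue with the $M/M/1/K$ queue of the same response, whose quantities carry a star. By
Eq.~\eref{fano} we must show that ${\rm Var}\,u\leq{\rm Var}\,u^*$, each variance being taken with its own weights.
Put $A=\mu/c_1^*-1$ and $B=\lambda/c_1^*-1$. Equation~\eref{fg} and $c_1^*=\mu(1-p_0^*)=\lambda(1-p_K^*)$ give
\begin{equation}\fl\label{reference}
f_j^*=A(1-P_j^*)\,,\qquad g_j^*=BP_j^*\qquad(0\leq j\leq K-1)\,,\qquad B/A=r^{K+1}\,.
\end{equation}
Thus both monotone sequences in Eq.~\eref{ab} are constant for the reference queue.

The exchange of customers and vacancies, called the reciprocal symmetry in Ref.~\cite{Bru}, replaces
$(\lambda_j,\mu_j)$ by $(\mu_{K-j},\lambda_{K-j})$ and $u_j$ by $1-u_{K-1-j}$. It preserves $F$ and regularity, and it
sends $\eps$ to $1-\eps$ and $r$ to $1/r$. We may therefore assume $r\geq1$.

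The argument depends on the number
\begin{equation}
s=\max_{0\leq j\leq K-1}\min\Big(\frac{\alpha_j}{A},\frac{\beta_j}{B}\Big)\,.
\end{equation}
By Eq.~\eref{ab}, the $i$th minimum is at most $\alpha_j/A$ for $i\leq j$ and at most $\beta_j/B$ for $i\geq j$. Hence $s$
lies between $\alpha_j/A$ and $\beta_j/B$ for every $j$. Let $k$ be the first index with $\alpha_k/A>\beta_k/B$, or $k=K$
if there is none. Then
\begin{equation}\fl\label{stair}
\frac{\alpha_j}{A}\leq s\leq\frac{\beta_j}{B}\quad(j<k)\,,\qquad
\frac{\beta_j}{B}\leq s\leq\frac{\alpha_j}{A}\quad(j\geq k)\,.
\end{equation}

\subsection{A single crossing: the case $s>1$}\label{coarse}

Put $a=sA$, $b=sB$ and
\begin{equation}\label{Delta}
\Delta_j(x)=(1-x)\Big(\frac{g_j}{b}-P_j\Big)-x\Big(\frac{f_j}{a}-(1-P_j)\Big)\,.
\end{equation}
By Eq.~\eref{stair}, $\Delta_j\geq0$ on $[0,1]$ for $j<k$ and $\Delta_j\leq0$ on $[0,1]$ for $j\geq k$. We use these signs
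to construct a shifted sequence $z_j=u_j+{\rm const}$ and a decreasing sequence $y_j$ such that
\begin{equation}\label{cross}
z_j\leq y_j\quad(j<k)\,,\qquad z_j\geq y_j\quad(j\geq k)\,.
\end{equation}
Let $M$ be the value of the decreasing sequence $y_j+z_j$ at $j=\min(k,K-1)$. Then
$(y_j-z_j)(y_j+z_j-M)\geq0$ for all $j$, so that
\begin{equation}\label{KN}
\av{y^2}-\av{z^2}\geq M\big(\av{y}-\av{z}\big)\,.
\end{equation}
This is the classical single-crossing argument~\cite{KN}. The construction applies equally to the reference queue,
for which $s=1$, all $\Delta_j$ vanish, and $y=z$.

Suppose first that $r=1$. Then $\eps=1/2$ and $a=b=s/K$. At the midpoint $x_j=P_j+(g_j-f_j)/2$ of the $j$th cell,
\begin{equation}
a\Delta_j(x_j)=q_j\Big[\frac12-x_j-(1+a)\Big(u_j-\frac12\Big)\Big]\,.
\end{equation}
So Eq.~\eref{cross} holds for $z_j=u_j-1/2$ and $y_j=(1/2-x_j)/(1+a)$. Both have mean zero. From Eq.~\eref{KN} and
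$\sum_jq_j^3\geq K^{-2}$ we obtain
\begin{equation}
{\rm Var}\,u\leq\av{y^2}=\frac{1-\sum_jq_j^3}{12(1+a)^2}\leq\frac{K^2-1}{12(K+s)^2}\,.
\end{equation}
For the reference queue both inequalities are equalities with $s=1$. This gives the value of $\Phi_K(1/2)$ in
Eq.~\eref{bravo}, and ${\rm Var}\,u<{\rm Var}\,u^*$ for $s>1$.

Now let $r>1$. The number $\kappa=a/(b-a)=1/(r^{K+1}-1)$ is positive and independent of $s$. Put $z_j=u_j+\kappa$ and
$\ell_j=Q_j+(1+b)\kappa$, so that
\begin{equation}\fl
\ell_{-1}=(1+b)\kappa\,,\qquad \ell_{K-1}=(1+a)(1+\kappa)\,,\qquad
n_j\equiv\frac{f_j}{a}+\frac{g_j}{b}=\frac{b-a}{ab}\,q_jz_j\,.
\end{equation}
Since $P_j=Q_j-g_j=Q_{j-1}+f_j$, the values of $\Delta_j$ at the ends of the cell are
\begin{equation}\fl\label{ends}
\eqalign{
\Delta_j(Q_j)&=\frac{1+b}{b}\,g_j-Q_jn_j=\frac{b-a}{ab}\,q_j\big[(1+\kappa)\ell_{-1}-\ell_jz_j\big]\,,\\
\Delta_j(Q_{j-1})&=(1-Q_{j-1})n_j-\frac{1+a}{a}\,f_j=\frac{b-a}{ab}\,q_j\big[\kappa\ell_{K-1}-\ell_{j-1}z_j\big]\,.
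}
\end{equation}
These give two upper bounds on $z_j$ for $j<k$ and two lower bounds for $j\geq k$. Taking their geometric mean, we find
that Eq.~\eref{cross} holds with
\begin{equation}
y_j=\left[\kappa(1+\kappa)\,\frac{\ell_{-1}\ell_{K-1}}{\ell_{j-1}\ell_j}\right]^{1/2}.
\end{equation}
As $q_j=\ell_j-\ell_{j-1}$ and $\ell_{K-1}-\ell_{-1}=1$, the second moment telescopes to
\begin{equation}\label{second}
\av{y^2}=\kappa(1+\kappa)\,.
\end{equation}
For the first moment put $d_j=\frac12\log(\ell_j/\ell_{j-1})>0$ and
\begin{equation}
d=\sum_jd_j=\frac12\log\frac{B(1+sA)}{A(1+sB)}\,.
\end{equation}
We have $q_j(\ell_{j-1}\ell_j)^{-1/2}=2\sinh d_j$ and $(\ell_{-1}\ell_{K-1})^{-1/2}=2\sinh d$. Jensen's inequality gives
\begin{equation}\label{first}
\frac{\av{y}}{\sqrt{\kappa(1+\kappa)}}=\frac{\sum_j\sinh d_j}{\sinh d}\geq\frac{K\sinh(d/K)}{\sinh d}\,.
\end{equation}

For the reference queue Eq.~\eref{ends} shows that all $d_j$ are equal. Hence the right-hand side of Eq.~\eref{first} at
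$s=1$ is $(\eps+\kappa)/\sqrt{\kappa(1+\kappa)}$. Moreover, Eq.~\eref{second} gives
${\rm Var}\,u^*=\kappa(1+\kappa)-(\eps+\kappa)^2$, which is the formula for $\Phi_K$ in Eq.~\eref{PhiK}.

The right-hand side of Eq.~\eref{first} is strictly decreasing in $d$, because $x\coth x$ is strictly increasing and $K\geq2$.
In turn $d$ is strictly decreasing in $s$, because $B>A$. For $s>1$ we conclude that $\av{y}>\eps+\kappa=\av{z}$.
Since $M>0$, Eqs.~\eref{KN} and~\eref{second} give $\av{z^2}<\kappa(1+\kappa)$, that is, ${\rm Var}\,u<{\rm Var}\,u^*$.

\subsection{Counting cells: the case $s\leq1$}

In this case every $j$ satisfies $\alpha_j\leq A$ or $\beta_j\leq B$. We will show that
\begin{equation}\label{partial}
S_j\equiv\int_0^{Q_j}(u^*-u)\,\rmd x\geq0\,,\qquad j=0,\ldots,K-1\,.
\end{equation}
Note that $S_{K-1}=0$, because the two queues have the same response.

Let $T_-(x)=x-A(1-x)$ and $T_+(x)=x+Bx$, and put $I_m=[T_-(P_m^*),T_+(P_m^*)]$ for $-1\leq m\leq K$. By
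Eq.~\eref{reference} these intervals are the reference cells together with $I_{-1}=[-A,0]$ and $I_K=[1,1+B]$. Extend
$u^*$ by the value $1$ on $I_{-1}$ and $0$ on $I_K$. Let $\nu$ be the measure that spreads unit mass uniformly over each
$I_m$, and let $\Pi$ be the nondecreasing step function with value $P_m^*$ on $I_m$. Then
\begin{equation}\label{density}
u^*\rmd x=A(1-\Pi)\,\rmd\nu\,,\qquad(1-u^*)\,\rmd x=B\,\Pi\,\rmd\nu\,.
\end{equation}
Any $P\in[0,1]$ can be written as $(1-t)P_m^*+tP_{m+1}^*$ with $0\leq t\leq1$. The maps $T_\pm$ are affine, so
$[T_-(P),T_+(P)]$ consists of a fraction $1-t$ of $I_m$ and a fraction $t$ of $I_{m+1}$. Therefore
\begin{equation}\label{window}
\int_{T_-(P)}^{T_+(P)}\rmd\nu=1\,,\qquad\int_{T_-(P)}^{T_+(P)}u^*\,\rmd x=A(1-P)\,.
\end{equation}

We measure how far the $j$th cell extends beyond $[T_-(P_j),T_+(P_j)]$ by the oriented integrals
\begin{equation}
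\eqalign{
\phi_j=\int_{Q_{j-1}}^{T_-(P_j)}\rmd\nu\,,\qquad & X_j=B\int_{Q_{j-1}}^{T_-(P_j)}\Pi\,\rmd\nu\,,\\
\gamma_j=\int_{T_+(P_j)}^{Q_j}\rmd\nu\,,\qquad & Y_j=A\int_{T_+(P_j)}^{Q_j}(1-\Pi)\,\rmd\nu\,.
}
\end{equation}
The two oriented intervals have lengths $(\alpha_j-A)(1-P_j)$ and $(\beta_j-B)P_j$. By Eq.~\eref{window} the $j$th cell has
$\nu$-mass $1+\phi_j+\gamma_j$. There are $K$ cells and $\nu([0,1])=K$, so
\begin{equation}\label{count}
\sum_j(\phi_j+\gamma_j)=0\,.
\end{equation}
The integral of $u$ over the $j$th cell is $f_j=A(1-P_j)+T_-(P_j)-Q_{j-1}$. Together with Eqs.~\eref{density}
and~\eref{window} this shows that the integral of $u^*-u$ over the cell is $Y_j-X_j$. Hence
\begin{equation}\label{twoways}
S_j=\sum_{i\leq j}(Y_i-X_i)=\sum_{i>j}(X_i-Y_i)\,.
\end{equation}

There are constants $C,C'\geq0$ such that
\begin{equation}\label{weights}
Y_i\geq C\gamma_i\,,\qquad X_i\geq C'\phi_i\qquad\mbox{for all }i\,.
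\end{equation}
Indeed, let $m$ be the last index with $\beta_m\geq B$, or $m=-1$ if there is none. The interval defining $Y_i$ is
positively oriented and lies to the left of $Q_m$ for $i\leq m$. It is negatively oriented and lies to the right of $Q_m$
for $i>m$. Since $\Pi$ is nondecreasing we can take $C=A(1-\Pi(Q_m))$. Likewise, let $m'$ be the last index with
$\alpha_{m'}\leq A$, or $m'=-1$. The negatively oriented intervals defining the $X_i$ lie to the left of $Q_{m'}$ and the
positively oriented ones to the right, so we can take $C'=B\,\Pi(Q_{m'})$.

Now fix $j$ and consider the two conditions
\begin{equation}\fl
{\rm(L)}\quad\alpha_j\leq A\ \mbox{ and }\ \sum_{i\leq j}\gamma_i\geq0\,,\qquad\quad
{\rm(R)}\quad\beta_j\leq B\ \mbox{ and }\ \sum_{i>j}\phi_i\geq0\,.
\end{equation}
Under (L) we have $X_i\leq0$ for $i\leq j$, so Eq.~\eref{weights} and the first sum in Eq.~\eref{twoways} give $S_j\geq0$.
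Under (R) we have $Y_i\leq0$ for $i>j$, and the second sum gives $S_j\geq0$. One of the conditions always holds. If
$\beta_j>B$, then $\alpha_j\leq A$ and (L) follows from Eq.~\eref{ab}. If $\alpha_j>A$, then (R) follows in the same way. If
$\alpha_j\leq A$ and $\beta_j\leq B$, then Eq.~\eref{count} gives
\begin{equation}
\sum_{i\leq j}\gamma_i+\sum_{i>j}\phi_i=-\sum_{i\leq j}\phi_i-\sum_{i>j}\gamma_i\geq0\,,
\end{equation}
and one of the sums on the left is nonnegative. This proves Eq.~\eref{partial}.

Summation by parts yields $\int_0^1u(u^*-u)\,\rmd x=\sum_{j=0}^{K-2}(u_j-u_{j+1})S_j\geq0$. It follows that
\begin{equation}
{\rm Var}\,u^*-{\rm Var}\,u=\int_0^1\big[(u^*)^2-u^2\big]\rmd x\geq\int_0^1(u^*-u)^2\,\rmd x\,.
\end{equation}
If the variances agree, then $u=u^*$ almost everywhere. Since $u^*$ takes distinct values on its $K$ cells, the two queues
then have the same $q_j$ and $u_j$, and by Eq.~\eref{split} the same $p_j$. Their rates $\lambda_j=c_1q_j/p_j$ and
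$\mu_j=c_1q_{j-1}/p_j$ agree up to the unit of time. This completes the proof of Theorem~\ref{main}.\eop

\section{Queues with arbitrary monotone rates}

Regularity cannot simply be omitted from Theorem~\ref{main}. For $K\geq2$ let $\lambda_0=\mu_K=L>1$ and let all other
nonzero rates be one. This queue is monotone, and it is balanced by symmetry. It has $q_j=1/K$, and as $L\to\infty$ the
distribution $p$ becomes uniform on $\{1,\ldots,K-1\}$. Hence $u_j\to j/(K-1)$, and
\begin{equation}\label{example}
F\to\frac23+\frac{1}{3(K-1)}\,,\qquad\pmax\to\frac{1}{K-1}\,.
\end{equation}
We show next that an excess of order $\pmax$ is the worst that can happen.

\subsection{Broad steady-state distributions}

For real $\eta$ let $W_\eta(x)=(1-x)/(1-x+\rme^{2\eta}x)$, and define $\Phi_\infty$ on $(0,1)$ by
\begin{equation}\label{Phiinf}
\eqalign{
\eps&=\int_0^1W_\eta\,\rmd x=\frac12\Big(1-\coth\eta+\frac{\eta}{\sinh^2\eta}\Big)\,,\\
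\Phi_\infty(\eps)&=\int_0^1\big[W_\eta^2+(1-W_\eta)^2\big]\rmd x=(1-2\eps)\coth\eta\,.
}
\end{equation}
At $\eta=0$ the integrals give $\Phi_\infty(1/2)=2/3$. Equation~\eref{Phiinf} is the limit of Eq.~\eref{PhiK} for
$r=\rme^{2\eta/K}$ and $K\to\infty$, so it describes the critical window of the $M/M/1/K$ queue.

\begin{theorem}\label{broad}
Every monotone queue satisfies, at every load,
\begin{equation}
F\leq\Phi_\infty(\eps)+16\,\pmax\,.
\end{equation}
In particular $1/2\leq F\leq2/3+16\,\pmax$ at every balanced load.
\end{theorem}

\pf We replace the step function $u$ by $w=f/(f+g)$, which satisfies $w(P_j)=u_j$ and is constant near $0$ and near $1$.
By concavity, $f'/f$ and $g'/g$ lie between $-1/(1-x)$ and $1/x$. The function $h=\log[w/(1-w)]=\log(f/g)$ therefore obeys
\begin{equation}\label{lip}
x(1-x)\,|h'(x)|\leq1\,.
\end{equation}
We now use the isoperimetric property of the logistic distribution~\cite{Bob}, in a form that can be checked directly.
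Let $V(t)$ be the length of the set where $h>t$, and let $\tilde h$ be $h$ truncated to the range $[t_1,t_2]$. Then
\begin{equation}
\eqalign{
\int_{t_1}^{t_2}V(1-V)\,\rmd t&=\frac12\int_0^1\!\!\int_0^1|\tilde h(x)-\tilde h(x')|\,\rmd x\,\rmd x'\\
&\leq\int_0^1x(1-x)\,|\tilde h'(x)|\,\rmd x\leq V(t_1)-V(t_2)\,,
}
\end{equation}
where the last step uses Eq.~\eref{lip}. Thus $V'\leq-V(1-V)$ almost everywhere. As $V$ is nonincreasing, so is
$t+\log[V/(1-V)]$, with infinite values allowed. For $W_\eta$ in place of $w$ the same expression is the constant $-2\eta$.

Choose $\eta$ such that $W_\eta$ and $w$ have the same integral $\bar\eps$. For $0<v<1$ let $\delta(v)$ be the length of
$\{w>v\}$ minus the length of $\{W_\eta>v\}$. We have just shown that $\delta$ is first nonnegative and then nonpositive.
Its integral vanishes, so $\int_0^1(w^2-W_\eta^2)\,\rmd x=\int_0^12v\,\delta(v)\,\rmd v\leq0$. Hence
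\begin{equation}\label{continuum}
\int_0^1\big[w^2+(1-w)^2\big]\rmd x\leq\Phi_\infty(\bar\eps)\,.
\end{equation}

It remains to compare $w$ with $u$. The slope bounds $f'\leq1$ and $g'\geq-1$ give
\begin{equation}\fl\label{reach}
x-Q_{j-1}\leq f(x)\ \mbox{ on }[Q_{j-1},P_j]\,,\qquad Q_j-x\leq g(x)\ \mbox{ on }[P_j,Q_j]\,.
\end{equation}
On the $j$th cell, write $w-u$ as the integral of $w'$ starting at $P_j$. Exchanging the order of integration and using
Eq.~\eref{reach}, we find
\begin{equation}
\eqalign{
\int_0^1|w-u|\,\rmd x&\leq\int_0^1(f+g)\,|w'|\,\rmd x\leq\int_0^1\big(|f'|+|g'|\big)\rmd x\\
&=2\max f+2\max g\leq4\,\pmax\,,
}
\end{equation}
the last step by Eq.~\eref{split}. In particular $|\bar\eps-\eps|\leq4\,\pmax$. The function $v^2+(1-v)^2$ has Lipschitz
constant $2$ on $[0,1]$. So does $\Phi_\infty$, because $W_\eta(x)$ is monotone in $\eta$ for every $x$.
Equations~\eref{fano} and~\eref{continuum} now give
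$F\leq\Phi_\infty(\bar\eps)+8\,\pmax\leq\Phi_\infty(\eps)+16\,\pmax$.\eop

\subsection{A dip of universal depth}

Theorem~\ref{broad} gives no information when one state carries much of the probability. In fact Eq.~\eref{example} with
$K=2$ shows that $F$ can be arbitrarily close to one at a balanced load. A dip must then occur at another load.

\begin{theorem}\label{dip}
For every monotone queue, of any capacity, there is a load at which $F\leq9/10$.
\end{theorem}

\pf Put $H_j=f_jg_j/q_j$ and $G=\sum_jH_j$. Since $F=1-2G$, we need a load with $G\geq1/20$. The function $fg/(f+g)$ is
concave, and so is its linear interpolation between the nodes $P_j$. The integral of the interpolation is therefore at
least $\frac12\max_jH_j$. It equals $\sum_jH_j(p_j+p_{j+1})/2$, which is at most $\pmax G$.

Suppose that $f(x_0)=g(x_0)=\zeta<1/2$ at a point with $|x_0-1/2|\leq\zeta$. By concavity both functions are bounded by
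$\zeta/\min(x_0,1-x_0)$, so Eq.~\eref{split} gives $\pmax\leq4\zeta/(1-2\zeta)$. Combining the two estimates,
\begin{equation}\label{tent}
G\geq\frac{1-2\zeta}{8\zeta}\,\max_jH_j\,.
\end{equation}

To find such a point we follow the cell that contains $1/2$. For $0\leq j\leq K-2$ the boundary $Q_j$ decreases strictly
from $1$ to $0$ as the load grows. The index of this cell thus runs through $0,1,\ldots,K-1$ in order. Furthermore
$u_0=c_1/\lambda_0\to1$ as $\rho\to0$, and $u_{K-1}=1-c_1/\mu_K\to0$ as $\rho\to\infty$. The value of $u$ on this cell must
therefore either equal $1/2$ at some load, or jump downward across $1/2$ when the cell changes.

In the first case $f_j=g_j=\zeta$ and $|P_j-1/2|\leq\zeta$ for some $j$, and $H_j=\zeta/2$. If $\zeta\geq1/10$, then
$G\geq H_j\geq1/20$. Otherwise Eq.~\eref{tent} gives $G\geq(1-2\zeta)/16\geq1/20$.

In the second case $Q_j=1/2$ and $u_j\geq1/2\geq u_{j+1}$ for some $j$ and some load. There is then a point
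$x_0\in[P_j,P_{j+1}]$ with $f(x_0)=g(x_0)=\zeta$, and $|x_0-1/2|\leq\zeta$ by Eq.~\eref{reach}. Concavity gives
$g_j\geq\zeta P_j/x_0$ and $f_{j+1}\geq\zeta(1-P_{j+1})/(1-x_0)$. Inserting $P_j=1/2-g_j$ and $1-P_{j+1}=1/2-f_{j+1}$, we obtain
\begin{equation}\fl
H_j+H_{j+1}\geq\frac{g_j+f_{j+1}}{2}\geq\frac{\zeta}{4}\Big(\frac{1}{x_0+\zeta}+\frac{1}{1-x_0+\zeta}\Big)
\geq\frac{\zeta}{1+2\zeta}\,.
\end{equation}
If $\zeta\geq1/18$, this is at least $1/20$. Otherwise Eq.~\eref{tent} gives $G\geq(1-2\zeta)/[16(1+2\zeta)]\geq1/20$.\eop

The monotonicity assumption cannot be dropped. In~\ref{app} we give a queue of capacity three with $F>1$ at every load.

\section{Conclusions}

For regular queues the response of the flow confines the Fano factor to an interval that we have determined exactly.
The $M/M/1/K$ queue is the only model at its upper end. At fixed capacity $K\geq2$ and fixed response, either discouraging
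arrivals or adding servers to this queue strictly reduces the noise of the departures. Behind this is the concavity of
the two functions $f$ and $g$, which limits how much the effect of one extra customer can vary with the queue length.

Both $\eps$ and $F$ can be measured from departures alone if the load can be varied. It was suggested in
Ref.~\cite{Bru} that departure statistics reveal the size of the waiting space. Equation~\eref{bravo} gives a version of
this idea that needs no knowledge of the rates beyond regularity: a queue with Fano factor $F$ at its balanced load has
\begin{equation}
K\geq\frac{3F-1}{2-3F}\,,
\end{equation}
with equality only for the $M/M/1/K$ queue.

For monotone queues that are not regular we have not found the optimal depth of the dip. Theorem~\ref{broad} suggests
that $9/10$ in Theorem~\ref{dip} can be replaced by $2/3$, but we have no proof when the steady state is concentrated on
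a few states. Our bounds concern only the second cumulant, and we leave open whether the oscillating higher cumulants of
Ref.~\cite{Bru} have a similar extremal property.

\appendix

\section{A queue without the BRAVO effect}\label{app}

Let $K=3$, $(\lambda_0,\lambda_1,\lambda_2)=\rho\,(1,3,3)$ and $(\mu_1,\mu_2,\mu_3)=(3,3,1)$. With
$Z=3+\rho+\rho^2+3\rho^3$ we have $p=(3,\rho,\rho^2,3\rho^3)/Z$ and $q=(1,\rho,\rho^2)/(1+\rho+\rho^2)$. Equation~\eref{fg} gives
\begin{equation}\fl
Zu_0=3+3\rho+3\rho^2\,,\qquad Zu_1=3+3\rho-2\rho^2\,,\qquad Zu_2=3-2\rho-2\rho^2\,.
\end{equation}
In terms of $\sigma=\rho+1/\rho\geq2$, Eq.~\eref{fano} becomes
\begin{equation}
F=1+\frac{2\,(6\sigma^3+18\sigma^2-27\sigma-64)}{(\sigma+1)(\sigma+2)(3\sigma-2)^2}\,.
\end{equation}
The cubic equals $2$ at $\sigma=2$ and is increasing for $\sigma\geq2$. Hence $F>1$ at all loads.

\section*{References}

\begin{thebibliography}{99}

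\bibitem{Burke} Burke P J 1956 The output of a queuing system {\it Oper. Res.} {\bf 4} 699

\bibitem{NW} Nazarathy Y and Weiss G 2008 The asymptotic variance rate of the output process of finite capacity
birth-death queues {\it Queueing Syst.} {\bf 59} 135

\bibitem{Naz} Nazarathy Y 2011 The variance of departure processes: puzzling behavior and open problems
{\it Queueing Syst.} {\bf 68} 385

\bibitem{AMNW} Al Hanbali A, Mandjes M, Nazarathy Y and Whitt W 2011 The asymptotic variance of departures in
critically loaded queues {\it Adv. Appl. Probab.} {\bf 43} 243

\bibitem{DLN} Daley D J, van Leeuwaarden J S H and Nazarathy Y 2015 BRAVO for many-server QED systems with finite
buffers {\it Adv. Appl. Probab.} {\bf 47} 231 (equation numbers refer to arXiv:1308.0933)

\bibitem{DNW} Daley D J, Nazarathy Y and Wang J 2025 Second order properties of thinned counts in finite birth--death
processes, arXiv:2505.20174

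\bibitem{Bru} Bruderer M 2024 Phase transitions and departure statistics of critically loaded queues: oscillating
cumulants and generalized BRAVO, arXiv:2405.12746

\bibitem{DS} Dechant A and Sasa S-i 2020 Fluctuation-response inequality out of equilibrium
{\it Proc. Natl Acad. Sci. USA} {\bf 117} 6430

\bibitem{APE} Aslyamov T, Ptaszy\'nski K and Esposito M 2024 Nonequilibrium fluctuation-response relations: from
identities to bounds, arXiv:2410.17140

\bibitem{BGGG} Bakewell-Smith G, Girotti F, Gu\c{t}\u{a} M and Garrahan J P 2023 General upper bounds on fluctuations
of trajectory observables {\it Phys. Rev. Lett.} {\bf 131} 197101

\bibitem{KN} Karlin S and Novikoff A 1963 Generalized convex inequalities {\it Pacific J. Math.} {\bf 13} 1251

\bibitem{Bob} Bobkov S G 1996 Extremal properties of half-spaces for log-concave distributions
{\it Ann. Probab.} {\bf 24} 35

\end{thebibliography}

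\end{document}
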